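# Optimality of generalized moments among continuous parameterizations of mixture models under a division condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang and Marriott (2016) describe a mixture from a one-parameter exponential family by $r$ generalized moments. Their moment functions are eigenfunctions that form a Chebyshev system and minimize an upper bound on the truncation error. We consider the exact worst-case error, in a chi-square type distance, and admit every continuous description by $r$ real numbers, linear or not. Under a condition on division by linear factors, the smallest error is attained by generalized moments built from $r+2$ components. When the condition holds for every reference mixture, one of these references makes the optimal moment functions a Chebyshev system of eigenfunctions. The condition holds for normal means in $[a,b]$ if $r+1\ge16(b-a)^2/\sigma^2$, and for Poisson means in $[a,b]$, $a>0$, if $r+1\ge16(b-a)^2/a$. It holds for all $r$ on short intervals in smooth or lattice families with bounded Mills ratio. In these normal and Poisson models, the worst-case error of the earlier system is at least $(\pi/4-o(1))r$ times the optimum as $r\to\infty$.

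**Keywords** Moments · Chebyshev system · Mixture models · Nonlinear widths · Equioscillation

## 1 Introduction

A mixing distribution is an infinite-dimensional parameter, and it is often replaced by finitely many numbers before inference begins. We study how much this must cost for the mixtures

$$f_Q(x)=\int_a^b f_\theta(x)\,dQ(\theta),\qquad f_\theta(x)=h(x)\exp\{\eta(\theta)x-A(\theta)\},$$

where $Q$ ranges over the set $\mathcal P$ of probability measures on $I=[a,b]$. Two models are followed through the paper.

*Example 1* The components are Poisson with mean $\theta\in[a,b]$, where $a>0$.

*Example 2* The components are $N(\theta,\sigma^2)$ with $\sigma^2$ known.

Huang and Marriott (2016) fix a reference density $f_0$ and approximate $f_Q$ by

$$f_0+\sum_{i=1}^r m_i(Q)\,e_if_0,\qquad m_i(Q)=\int u_i\,dQ. \tag{1}$$

The error depends on $Q$, so they minimize an upper bound for it, valid when $Q$ has a square integrable density. This leads to the eigenfunctions of an integral operator on $L^2[a,b]$. Their Theorem 1 shows that these form a Chebyshev system, which is the basis of their treatment of the moment space. It does not say whether other moments, or parameters that are not moments, approximate better.

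We answer this question when a division constant $\kappa_r$, defined in Sect. 2, is at most $1/2$.

Firstly, we construct generalized moments whose worst-case error over all of $\mathcal P$ is the least possible among all continuous parameterizations of order $r$ (Theorem 1).

Secondly, if the condition holds for every reference mixture, we choose $f_0$ so that the optimal approximation has the form (1) and its moment functions are a Chebyshev system of eigenfunctions (Theorem 2). The conclusion of Huang and Marriott is thus kept, and optimality for an upper bound becomes exact optimality against nonlinear competitors.

Lastly, in Examples 1 and 2, the worst-case error of their system exceeds the optimum by a factor of at least $(\pi/4-o(1))r$ (Theorem 3).

The closest earlier results belong to the theory of widths. Ismagilov (1968) bounded the error of linear subspaces from below by sums of eigenvalues; see also Parfenov (1997) and Takhanov (2026). Wang et al. (2025) solve worst-case principal component problems under an assumed eigenvalue gap, again among linear subspaces. Micchelli and Pinkus (1978) found exact widths for totally positive kernels with an $L^1$ norm on the error or an $L^\infty$ constraint on the input. Our problem has an $L^1$ constraint and an $L^2$ error. Fisher and Micchelli (1980) and Fisher and Stessin (1991) obtained exact widths in Hardy spaces by dividing out zeros, in the latter paper also on small sets. We borrow that idea, although mixtures have no Blaschke products to divide by. The use of Borsuk's theorem against continuous parameterizations follows DeVore et al. (1989). Ma et al. (2024) treat the related problem of approximation by finite normal mixtures, and find the number of components needed up to constant factors.

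Sect. 2 defines the problem and verifies the division condition. Sect. 3 states the three theorems, Sect. 4 returns to the moment space, and Sect. 5 discusses the limits of the results. The longer proofs are in the Appendix.

## 2 Continuous parameterizations

The components are positive densities on a set $\mathcal S\subseteq\mathbb R$, with respect to a measure $\mu$ with infinite support. Throughout, we assume that:

- $\eta$ is analytic and strictly increasing near $I$;
- $[2\eta(a)-\eta(b),\,2\eta(b)-\eta(a)]$ is interior to the natural parameter space;
- the reference density is a mixture, $f_0=f_{Q_0}$ with $Q_0\in\mathcal P$.

The symbol $f_0$ always denotes this reference. Put $L=b-a$, $d\mu_0=f_0\,d\mu$ and

$$d^2(f,\tilde f)=\int (f-\tilde f)^2/f_0\,d\mu .$$

This is the error used by Huang and Marriott (2016), who take $Q_0$ uniform.

**Definition 1** A *continuous parameterization of order $r\ge1$* consists of a map $m:\mathcal P\to\mathbb R^r$, continuous in total variation, and an arbitrary rule that assigns a function $\hat f_y$ to each $y\in\mathbb R^r$. Its *error* is $\sup_{Q\in\mathcal P}d^2(f_Q,\hat f_{m(Q)})$. The infimum of this error over all such parameterizations is denoted by $E_r(f_0)$.

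### 2.1 The space of moment functions

Let $\mathcal H$ consist of the functions $G(\theta)=\int gf_\theta\,d\mu$ with $g\in L^2(\mu_0)$. The family is complete, so $G$ determines $g$, and we put $\|G\|=\|g\|_{L^2(\mu_0)}$. Under this isometry $f_\theta/f_0$ corresponds to $k_\theta=K(\cdot,\theta)$, where

$$K(s,t)=\int f_sf_t/f_0\,d\mu,\qquad \langle G,k_\theta\rangle=G(\theta).$$

Writing $k_Q=\int k_\theta\,dQ$, we have $d(f_Q,f_{Q'})=\|k_Q-k_{Q'}\|$. The constant function $1=k_{Q_0}$ has norm one.

Every component, and hence $f_0$, lies between fixed multiples of $\min(f_a,f_b)$ and $\max(f_a,f_b)$. By the second assumption above, the functions in $\mathcal H$ are therefore analytic near $I$, and

$$|G|+|G'|\le C\|G\|\quad\text{on } I, \tag{2}$$

uniformly in $Q_0$. By dominated convergence, $K(s,t)$ is jointly continuous in $(Q_0,s,t)$, with the weak topology on $\mathcal P$. The composition formula (Karlin and Studden 1966, Ch. I) shows that $K$ is strictly totally positive: all its minors at increasing points are positive.

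### 2.2 The division constant

**Definition 2** The *division constant* $\kappa_r(f_0)\in[0,\infty]$ is the least $\kappa$ with the following property. If $G\in\mathcal H$ has at least $r+1$ zeros in $I$, counted with multiplicity, and $s$ is one of them, then $G/(\theta-s)\in\mathcal H$ and

$$L\,\|G/(\theta-s)\|\le\kappa\|G\|.$$

We estimate $\kappa_r$ for two types of family.

- In the *smooth type*, $\mathcal S$ is an open interval, $\mu$ is Lebesgue measure, $h=e^{-V}$ with $V\in C^\infty$, and $\eta(\theta)=\theta$. Put $\ell=L$.
- In the *lattice type*, $\mathcal S=\{0,1,\dots\}$, $\mu$ is counting measure, $\eta(\theta)=\log\theta$ and $a>0$. Put $\ell=L/a$, $\rho(0)=0$ and $\rho(x)=h(x-1)/h(x)$ for $x\ge1$.

**Proposition 1** *The following hold for every reference mixture $f_0$.*

*(a) Let $v>0$. Suppose that the family is of smooth type with $\mathcal S=\mathbb R$ and $V''\ge v$, or of lattice type with $\rho(x+1)-\rho(x)\ge v/a$ for all $x$. Then*

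$$\kappa_r(f_0)\le \frac{L}{\sqrt{(r+1)v}-2L}$$

*whenever the denominator is positive. In particular, $\kappa_r(f_0)\le1/2$ if $r+1\ge16L^2/v$.*

*(b) For a family of either type, let*

$$M=\sup_{s\in I,\,x\in\mathcal S}\frac{\min\{P_s(X\le x),P_s(X\ge x)\}}{f_s(x)}$$

*be the largest Mills ratio. If $M\ell\le1/8$, then $\kappa_r(f_0)\le1/2$ for all $r$.*

*Proof* See the Appendix.

*Example 1 (continued)* Here $\rho(x)=x$, so (a) holds with $v=a$.

*Example 2 (continued)* After $x$ is replaced by $x/\sigma^2$, part (a) holds with $v=\sigma^2$.

The gamma and negative binomial families have Mills ratios that are bounded locally uniformly in the parameter. Part (b) applies to them on all sufficiently short intervals around any interior parameter value.

## 3 The optimal moments

### 3.1 The moments induced by $r+2$ components

Put $n=r+1$ and $\sigma_j=(-1)^{n-j}$. The construction starts from the following problem:

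$$\text{minimize }\|F\|\quad\text{subject to}\quad\sigma_j\{F(t_j)-c\}\ge1,\quad j=0,\dots,n, \tag{3}$$

over $F\in\mathcal H$, $c\in\mathbb R$ and $a\le t_0<\dots<t_n\le b$.

**Theorem 1** *Suppose that $\kappa_r(f_0)\le1/2$.*

*(i) Problem (3) has a unique solution. It has $t_0=a$ and $t_n=b$, and*

$$F=\|F\|^2\sum_{j=0}^n\sigma_jw_jk_{t_j},\qquad w_j>0,\quad \sum_jw_j=1,\quad\sum_j\sigma_jw_j=0.$$

*(ii) Let $Q_*=\sum_jw_j\delta_{t_j}$. Let $e_1,\dots,e_r\in L^2(\mu_0)$ be the leading orthonormal principal components of $f_\theta/f_0$ when $\theta\sim Q_*$. Define*

$$u_i(\theta)=\int e_i\,(f_\theta-f_{Q_*})\,d\mu,\qquad m_i(Q)=\int u_i\,dQ,\qquad \hat f_{m}=f_{Q_*}+\sum_{i=1}^rm_ie_if_0. \tag{4}$$

*Then $\hat f_m$ integrates to one, and the parameterization (4) has error $\|F\|^{-2}$.*

*(iii) Every continuous parameterization of order $r$ has error at least $\|F\|^{-2}$. Hence $E_r(f_0)=\|F\|^{-2}$.*

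*Proof* See the Appendix.

### 3.2 The Chebyshev property

Functions $u_0,\dots,u_i$ form a *Chebyshev system* over $I$ if $\det(u_j(s_l))_{j,l=0}^i>0$ for all $s_0<\dots<s_i$ in $I$. The approximation (4) has the form (1) when $f_{Q_*}=f_0$, and the next theorem shows that this can be arranged.

**Theorem 2** *Suppose that $\kappa_r(f_0)\le1/2$ for every reference mixture, as is the case under the conditions for this bound in Proposition 1. Then there is a reference mixture with $Q_0=Q_*$. For this $f_0$, the equation*

$$\int K(\theta,t)\,u(t)\,dQ_*(t)=\lambda u(\theta)$$

*has nonzero eigenvalues $1=\lambda_0>\dots>\lambda_{r+1}>0$. The corresponding eigenfunctions $u_0\equiv1,u_1,\dots,u_{r+1}$ have the following properties.*

*(i) With suitable signs, $\{u_0,\dots,u_i\}$ is a Chebyshev system over $I$ for each $i\le r+1$.*

*(ii) The functions $u_1,\dots,u_r$ are those of (4). The resulting approximation (1) has error $\lambda_{r+1}=E_r(f_0)$, the least among all continuous parameterizations of order $r$.*

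*Proof* See the Appendix.

### 3.3 The quality of the approximation

For a given $f_0$, the system of Huang and Marriott (2016) consists of the eigenfunctions $\phi_0,\phi_1,\dots$ of $K$ for Lebesgue measure on $I$. They are taken orthonormal in $\mathcal H$, in order of decreasing eigenvalue. Truncating after $\phi_r$ gives the worst-case error

$$E_r^{\rm HM}(f_0)=\sup_{Q\in\mathcal P}\sum_{i>r}\Big(\int\phi_i\,dQ\Big)^2 .$$

**Theorem 3** *In Examples 1 and 2, with $I$ and $\sigma^2$ fixed,*

$$\liminf_{r\to\infty}\ \inf_{Q_0\in\mathcal P}\ \frac{E_r^{\rm HM}(f_0)}{r\,E_r(f_0)}\ \ge\ \frac\pi4 .$$

*Proof* See the Appendix.

The two errors are measured in the same distance. Since the bound is uniform in $Q_0$, it covers both the uniform reference of Huang and Marriott and the reference of Theorem 2.

## 4 The geometry of the moment space

Under Theorem 2, the moment space $\{m(Q):Q\in\mathcal P\}$ is induced by a Chebyshev system with $u_0\equiv1$. The representation theory used by Huang and Marriott (2016, Sect. 4) therefore applies. We can now add how far apart two mixtures with the same parameter can be.

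**Corollary 1** *In the setting of Theorem 2, each $Q\in\mathcal P$ has the same moments as some $\tilde Q$ with at most $(r+2)/2$ support points. Any two mixing distributions with the same moments satisfy $d^2(f_Q,f_{Q'})\le4\lambda_{r+1}$. No continuous map $m:\mathcal P\to\mathbb R^r$ satisfies this inequality with a smaller right-hand side.*

*Proof* Take $\tilde Q$ to be the unique representation of a boundary point, or the lower principal representation of an interior point (Karlin and Studden 1966, Ch. II). The inequality follows from Theorem 2 and the triangle inequality. The last assertion is Step 5 of the proof of Theorem 1. □

## 5 Discussion and conclusion

*The need for a condition.* The Chebyshev property in Huang and Marriott (2016) holds at every order on every interval. Our stronger conclusion cannot, as Example 2 shows.

Fix $r$ and put $N=r+6$. On a long interval, choose $2N$ widely separated means with disjoint neighbourhoods $A_j$. Whatever $f_0$ is, $N$ of these neighbourhoods have $\mu_0(A_j)\le1/N$. For the corresponding means $\theta_i$, the matrix $(P_{\theta_i}(A_j))$ is within $1/2$ of the identity in operator norm. The Cauchy–Schwarz inequality on each $A_j$ gives

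$$\Big\|\sum_i c_ik_{\theta_i}\Big\|^2\ge \frac N4\sum_i c_i^2 .$$

Every approximation of the form (1) then has error at least $(N-r-1)/4>1$, whereas $\lambda_{r+1}<1$. So the conclusion of Theorem 2 fails.

*What is not covered.* The constants in Proposition 1 have not been optimized. They do not reach the small orders in the data examples of Huang and Marriott, and the Poisson endpoint $a=0$ is excluded. The Chebyshev property is proved only for the reference density of Theorem 2. As in their work, $\hat f_m$ can take negative values; Corollary 1 supplies a true mixture at the price of a factor 4.

## Appendix

For a finite multiset $Z\subset I$, write $p_Z(\theta)=\prod_{z\in Z}(\theta-z)$. Let $\mathcal H_Z$ be the subspace of functions that vanish on $Z$, with multiplicity, and let $N_Z(t)$ count the points of $Z$ in $[a,t]$. Recall that $n=r+1$.

### A.1 Proof of Proposition 1

Let $\mathcal D\subset\mathcal H$ correspond to those $g$ that are smooth with compact support in $\mathcal S$, or finitely supported in the lattice type. Multiplication by $\theta$ acts on such $g$ as

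$$Sg=V'g-g'\qquad\text{or}\qquad Sg(x)=\rho(x)g(x-1).$$

If $G\in\mathcal D$ and $G(s)=0$, then $(S-s)y=g$ has a solution of the same kind. It is determined by

$$gf_s=-(yf_s)'\qquad\text{or}\qquad (gf_s)(x)=s\{(yf_s)(x-1)-(yf_s)(x)\}, \tag{5}$$

with $(yf_s)(-1)=0$. Thus $G/(\theta-s)\in\mathcal D$. The space $\mathcal D$ is dense, and $\mathcal H_Z$ is closed with finite codimension, so $\mathcal D\cap\mathcal H_Z$ is dense in $\mathcal H_Z$. It therefore suffices to prove the estimates on $\mathcal D$.

Let $\bar\theta(x)\in I$ be the posterior mean of $\theta$ under the prior $Q_0$. It is nondecreasing in $x$.

**(a)** In $L^2(\mu_0)$ the adjoint is $S^*g=g'+\bar\theta g$, or $S^*g(x)=\bar\theta(x)g(x+1)$. So $S^*S-SS^*$ is multiplication by

$$V''+\bar\theta'\qquad\text{or}\qquad \rho(x+1)\bar\theta(x)-\rho(x)\bar\theta(x-1).$$

Both expressions are at least $v$. Hence, for every complex $z$,

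$$\|(S-z)g\|^2\ge\|(S^*-\bar z)g\|^2+v\|g\|^2. \tag{6}$$

Let $0\ne G\in\mathcal D$ have zeros $z_1\le\dots\le z_{n-1}$ and $z_n=s$ in $I$. Write $g=g_n$, where $g_j=(S-z_j)g_{j-1}$, and put $\beta_j=\|g_j\|/\|g_{j-1}\|$. Since

$$\langle(S^*-z_j)g_j,\,g_{j-1}\rangle=\|g_j\|^2,$$

we have $\|(S^*-z_j)g_j\|\ge\beta_j\|g_j\|$. Then (6) gives

$$\beta_1^2\ge v,\qquad \beta_{j+1}^2\ge v+(\beta_j-|z_{j+1}-z_j|)_+^2 .$$

The function $t\mapsto(v+t_+^2)^{1/2}$ is nondecreasing and 1-Lipschitz. By induction,

$$\beta_n\ge\sqrt{nv}-\sum_{j<n}|z_{j+1}-z_j|\ge\sqrt{nv}-2L.$$

As $\|G/(\theta-s)\|=\|G\|/\beta_n$, this proves (a).

**(b)** We use the standard passage from a Cheeger inequality to a Poincaré inequality; see Bobkov and Houdré (1997). Put $q=f_s/f_0$, and let $\|\cdot\|_*$ be the norm of $L^2(qf_s\,d\mu)$, a finite measure. Let $\nabla$ denote the derivative or the forward difference. Then $|\nabla q|\le\ell q$, because $q'/q=s-\bar\theta$ in the smooth type and $q(x+1)/q(x)=s/\bar\theta(x)$ in the lattice type.

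If $u$ vanishes at a median of $f_s$, Fubini's theorem gives

$$\int|u|f_s\,d\mu\le M\int|\nabla u|f_s\,d\mu .$$

Take $y$ from (5). Let $\Phi$ be the bounded function that vanishes at this median and has $\nabla\Phi=y/q$, so that $\|\nabla\Phi\|_*=\|y\|$. Apply the last inequality to $u=\Phi^2q$, and put $t=\|\Phi\|_*/\|y\|$. We obtain

$$t^2\le2Mt+M\ell t^2\qquad\text{or}\qquad t^2\le M(1+\ell)(2t+1)+M\ell t^2 .$$

In the lattice type $M\ge1$, so $\ell\le1/8$. In both types it follows that $t\le3M$.

By (5) and integration or summation by parts, $\int gf_s\Phi\,d\mu$ equals $\|y\|^2$ or $s\|y\|^2$. It is also at most $\|g\|\|\Phi\|_*\le3M\|g\|\|y\|$. Thus $L\|y\|\le3M\ell\|g\|\le\frac38\|g\|$. □

### A.2 Moving zeros

**Lemma 1** *Let $\kappa=\kappa_r(f_0)<\infty$, and let $G\in\mathcal H_Z$ with $|Z|\ge n$.*

*(i) $|\langle G,1\rangle|\le\kappa\|G\|$.*

*(ii) Suppose that $Y\subset I$ is a multiset with $|Y|=|Z|$ and $|N_Y-N_Z|\le1$. Then $Gp_Y/p_Z\in\mathcal H_Y$ and*

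$$\|Gp_Y/p_Z-G\|\le(\kappa+\kappa^2/4)\|G\|.$$

*Proof* (i) Write $G=(\theta-s)G_1$ with $s\in Z$, and let $g_1$ represent $G_1$. Then

$$|\langle G,1\rangle|=\Big|\int g_1(x)\int(\theta-s)f_\theta(x)\,dQ_0(\theta)\,d\mu(x)\Big|\le L\|G_1\|\le\kappa\|G\|.$$

(ii) Cancel the points common to $Y$ and $Z$. The step function $N_Y-N_Z$ equals $1$ on maximal intervals $[y,z)$, of total length $L_+$. It equals $-1$ on maximal intervals $[z,y)$, of total length $L_-$. Here $L_++L_-\le L$.

Accordingly $p_Y/p_Z=R_+R_-$, where $R_\pm$ is the product of $(\theta-y)/(\theta-z)$ over the intervals of one kind. The zeros and poles of each factor interlace, so

$$R_\pm=1\pm\sum_z\frac{c_z}{\theta-z},\qquad c_z>0,\quad \sum_zc_z=L_\pm .$$

Hence $\|GR_+-G\|\le\kappa(L_+/L)\|G\|$. The function $GR_+$ still has $|Z|$ zeros in $I$, among them the poles of $R_-$. The same estimate therefore applies to it with $R_-$. Finally,

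$$(1+\kappa L_+/L)(1+\kappa L_-/L)-1\le\kappa+\kappa^2/4. \qquad\square$$

### A.3 Proof of Theorem 1

The $k_t$ are linearly independent, so (3) is feasible. A solution exists by weak compactness, since (2) gives uniform convergence and keeps the nodes apart.

Consider any solution, and put $T=\{t_0,\dots,t_n\}$, $B=1/\|F\|$ and $H=F-c$. For fixed $T$, the Kuhn–Tucker conditions give

$$F=\sum_j\sigma_j\alpha_jk_{t_j},\qquad\alpha_j\ge0,\qquad\sum_j\sigma_j\alpha_j=0,$$

with $\alpha_j=0$ at inactive constraints. In particular, $F\perp1$ and $F\perp\mathcal H_T$. Since $\kappa\le1/2$, Lemma 1 has two consequences.

**(A)** If $c'$ is a constant and $F-c'$ has at least $n$ zeros, then $F-c'$ makes an angle of at most $30^\circ$ with $F$. Moreover, $\|F\|\le\|F-c'\|\le\|F\|/\sqrt{1-\kappa^2}$.

**(B)** Let $Y,Z$ be as in Lemma 1(ii), and suppose that $F\perp\mathcal H_Y$. Then each nonzero $J\in\mathcal H_Z$ satisfies $|\langle J,F\rangle|\le\frac9{16}\|J\|\|F\|$. So the line through $J$ makes an angle greater than $55^\circ$ with $F$.

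Call $Z=\{z_1,\dots,z_n\}$ *interlacing* if $t_{j-1}\le z_j\le t_j$ for all $j$. Then $N_T-N_Z$ takes only the values $0$ and $1$. The counting condition of Lemma 1(ii) thus holds for the pair $Z$, $T\setminus\{t_j\}$, and also for the pair $Z\cup\{t\}$, $T$ with any $t\in I$.

**Step 1: equioscillation.** The function $H$ has an interlacing set $Z_0$ of zeros. If some $\alpha_j$ were zero, then $F\perp\mathcal H_{T\setminus\{t_j\}}$, and (A) and (B) would contradict each other for $H$. So every $\alpha_j$ is positive, and $H(t_j)=\sigma_j$. It follows that $\|F\|^2=\sum_j\alpha_j$, which gives the representation in (i) with $w_j=B^2\alpha_j$.

Suppose that $|H(t)|>1$ at some $t\in I$. We can exchange $t$ for one node while keeping the alternation of signs, replacing $(F,c)$ by $(-F,-c)$ if necessary. This gives a solution with an inactive constraint, which has just been excluded. Hence $|H|\le1$ on $I$.

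Let $Z_\pm$ consist of the nodes with $\sigma_j=\pm1$, where those with $0<j<n$ are counted twice. Both multisets have $n$ points and are interlacing. The function $H_\pm=H\mp1$ vanishes on $Z_\pm$. By (A) and (B), it has no further zero in $I$, counted with multiplicity. An interior extreme point is a double zero, so

$$t_0=a,\qquad t_n=b,\qquad |H|<1\text{ on }I\setminus T.$$

**Step 2: a Bernstein type inequality.** We claim that, for $G\in\mathcal H_T$ and $t\in I$,

$$G(t)^2\le\tfrac{25}{64}B^2\|G\|^2\{1-H(t)^2\}. \tag{7}$$

We may assume that $G(t)\ne0$, so that $t\notin T$. By interlacing, $p_{Z_\pm}/p_T$ is a convex combination of the functions $1/(\theta-t_j)$. Therefore $G_\pm=Gp_{Z_\pm}/p_T$ lies in $\mathcal H_{Z_\pm}$, and $\|G_\pm\|\le\|G\|/(2L)$.

The function

$$J=H_\pm-\frac{H_\pm(t)}{G_\pm(t)}\,G_\pm$$

vanishes on $Z_\pm\cup\{t\}$. By (A) and (B), either $J=0$ or the line through $J$ makes an angle of at least $25^\circ$ with $H_\pm$. In either case

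$$\|H_\pm-J\|\ge\|H_\pm\|\sin25^\circ\ge\tfrac25\|F\|.$$

This says that

$$|G_\pm(t)|\le\frac{5}{4L}\,B\,\|G\|\,|H_\pm(t)|.$$

Multiply the two inequalities. We have $|H_+H_-|=1-H^2$, and

$$|G_+(t)G_-(t)|=\frac{G(t)^2}{(t-a)(b-t)}\ge\frac{4G(t)^2}{L^2}.$$

This proves (7).

**Step 3: the upper bound.** Let $\mathcal N$ be the $n$-dimensional span of the differences $k_{t_j}-k_{t_0}$. It contains $F$. Let $W$ be the orthogonal complement of $F$ in $\mathcal N$, so that $\dim W=r$.

Since $\int F\,dQ_*=c$, the component of $k_t-k_{Q_*}$ along the unit vector $BF$ is $BH(t)$.

A unit vector in $\mathcal N^\perp$ is constant on $T$, so it equals $G+c'$ with $G\in\mathcal H_T$. Its inner product with $k_t-k_{Q_*}$ is $G(t)$. Lemma 1(i) gives $\|G\|^2\le4/3$. By (7),

$$B^2H(t)^2\le\operatorname{dist}^2(k_t,\,k_{Q_*}+W)\le B^2H(t)^2+\tfrac{25}{48}B^2\{1-H(t)^2\}. \tag{8}$$

Thus the distance is at most $B$, with equality exactly on $T$. Distance to an affine space is convex, so the bound $B$ holds for every $k_Q$.

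**Step 4: the principal components.** The covariance operator of $k_\theta$ under $Q_*$ acts on $\mathcal N$ and has quadratic form $\operatorname{Var}_{Q_*}G$. It maps $F$ to $\sum_jw_j\sigma_jk_{t_j}=B^2F$. We show that

$$\operatorname{Var}_{Q_*}G>B^2\|G\|^2\qquad\text{for }0\ne G\in W. \tag{9}$$

Put $J_j=Hp_{T\setminus\{t_j\}}/p_{Z_0}$, and let $\bar J_j$ be its projection on $1^\perp$. The projection of $H$ on $1^\perp$ is $F$. By Lemma 1(ii) and (A),

$$\|\bar J_j-F\|\le\frac9{16}\cdot\frac2{\sqrt3}\,\|F\|<\frac{\|F\|}{\sqrt2}.$$

So the angle between $\bar J_j$ and $F$ is below $45^\circ$, and

$$\bar J_j=\beta_j(F+F_j),\qquad \beta_j>0,\quad F_j\perp F,\quad \|F_j\|<\|F\|.$$

The function $J_j$ vanishes on $T\setminus\{t_j\}$. Taking the inner product with $F$ gives $\beta_j=\sigma_jw_jJ_j(t_j)$. Hence, up to an additive constant, $\sigma_jw_j(F+F_j)$ equals one at $t_j$ and zero at the other nodes.

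For $0\ne G\in W$, put $y_j=G(t_j)-\int G\,dQ_*$. These numbers are not all zero, and

$$\sum_j\sigma_jw_jy_j=B^2\langle G,F\rangle=0.$$

Therefore $G-\sum_j\sigma_jw_jy_jF_j$ is constant on $T$, and so it is orthogonal to $G$. Consequently

$$\|G\|\le\sum_jw_j|y_j|\,\|F_j\|<\|F\|\,(\operatorname{Var}_{Q_*}G)^{1/2},$$

which is (9).

Thus $B^2$ is the smallest eigenvalue on $\mathcal N$, it is simple, and $W$ is spanned by the $r$ leading principal components. Formula (4) is the orthogonal projection on $k_{Q_*}+W$. Since $W\perp1$, the function $\hat f_m$ integrates to one. With (8), this proves (ii).

It also follows that $k_{Q_*}+W$ is the only $r$-dimensional affine space whose mean squared distance from $k_\theta$, under $Q_*$, is at most $B^2$. By (8), any other solution of (3) yields this same affine space, and hence the same contact set $T$. For fixed $T$, strict convexity determines $F$, and then $c$. This completes (i).

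**Step 5: the lower bound.** Let $\Sigma$ be the set of signed measures $\nu$ on $T$ with total mass zero and $\sum_j|\nu_j|=2$. It is homeomorphic to the $r$-sphere by an odd map. The positive and negative parts $\nu^\pm$ belong to $\mathcal P$.

For a continuous $m$, apply the Borsuk–Ulam theorem to $\nu\mapsto m(\nu^+)$. This gives $\nu\in\Sigma$ with $m(\nu^+)=m(\nu^-)$.

Choose $G\in\mathcal N$ whose values on $T$ equal $\operatorname{sgn}\nu_j$ up to a common constant. Then $\operatorname{Var}_{Q_*}G\le1$, so Step 4 gives $\|G\|\le1/B$. Hence

$$2=\langle G,\,k_{\nu^+}-k_{\nu^-}\rangle\le d(f_{\nu^+},f_{\nu^-})/B .$$

These two mixtures are at distance at least $2B$ and receive the same approximation. One of them is therefore at distance at least $B$ from it. This proves (iii). □

### A.4 Proof of Theorem 2

Theorem 1 defines a map $Q_0\mapsto Q_*$ from $\mathcal P$ to itself. We check that it is weakly continuous.

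Let $K_T=(K(t_i,t_j))$ and $\boldsymbol\sigma=(\sigma_j)$. All constraints are active at the solution of (3), so its node set is the unique minimizer of

$$T\mapsto\min_c\,(\boldsymbol\sigma+c\mathbf 1)^{\rm T}K_T^{-1}(\boldsymbol\sigma+c\mathbf 1).$$

This function is jointly continuous in $(Q_0,T)$. By (2), it tends to infinity, uniformly in $Q_0$, when two nodes merge. Its unique minimizer therefore depends continuously on $Q_0$. So do the weights, which are proportional to the absolute values of the entries of $K_T^{-1}(\boldsymbol\sigma+c\mathbf 1)$ at the minimizing $c$. The Schauder–Tychonoff theorem now gives $Q_0$ with $Q_*=Q_0$.

For this reference, $k_{Q_*}=1$. The operator in the theorem is then the sum of the projection on the constants and the covariance operator of Step 4. Its nonzero eigenvalues are those of the matrix $(K(t_i,t_j)w_j)$, all of whose minors are positive.

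We use the theorem of Gantmacher and Krein (2002). Such a matrix has simple positive eigenvalues. For each $i$, all maximal minors of its first $i+1$ eigenvectors are nonzero and of one sign.

The positive eigenvector $u_0\equiv1$ is the leading one, so Step 4 and Theorem 1 give (ii). For $s_0<\dots<s_i$ in $I$, the Cauchy–Binet formula gives

$$\lambda_0\cdots\lambda_i\det\big(u_j(s_l)\big)=\sum_{j_0<\dots<j_i}\det\big(K(s_l,t_{j_p})\big)\,\det\big(u_j(t_{j_p})\big)\,w_{j_0}\cdots w_{j_i}.$$

All terms on the right have the same strict sign, and this sign does not depend on the $s_l$. This proves (i). □

### A.5 Proof of Theorem 3

Rescale $I$ to $[-1,1]$. All constants and all $o(\cdot)$ terms below are uniform in $Q_0$. The functions in $\mathcal H$ are entire, and we use the complexified space where needed.

**Step 1: three estimates.** In the original scale,

$$\int|f_z|^2/f_\theta\,d\mu=e^{|z-\theta|^2/\theta}\qquad\text{or}\qquad e^{|z-\theta|^2/\sigma^2}.$$

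Since $1/f_0\le\int f_\theta^{-1}\,dQ_0$, it follows that

$$|G(z)|\le Ce^{C|z|^2}\|G\|. \tag{10}$$

The power $\theta^j$ is represented by a falling factorial or a Hermite polynomial. Its second moment under $f_\theta$ is

$$\sum_i\binom ji^2i!\,\theta^{2j-i}\qquad\text{or}\qquad\sum_i\binom ji^2i!\,\sigma^{2i}\theta^{2j-2i},$$

and hence is at most $C^jj!$. The coefficients of a polynomial $q$ of degree at most $n$ are bounded by $C^n\|q\|_{L^2(I)}$. So

$$\|q\|\le C^n\sqrt{n!}\,\|q\|_{L^2(I)}. \tag{11}$$

Put $D_\zeta G=\{G-G(\zeta)\}/(\theta-\zeta)$. By (6), (10) and density, the operators $D_\zeta$ are uniformly bounded for $|\zeta|\le2$. We also have $D_\zeta=D_s+(\zeta-s)D_\zeta D_s$. Taking $s$ to be a zero of $G$, Proposition 1(a) gives

$$\|D_\zeta G\|\le\epsilon_n\|G\|,\qquad\epsilon_n=O(n^{-1/2}), \tag{12}$$

whenever $|\zeta|\le2$ and $G$ has $n$ zeros in $I$.

**Step 2: the first omitted eigenfunction.** Let $\phi=\phi_n$, and let $\lambda=\int_I\phi^2$ be its eigenvalue. Then

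$$\int_I\phi G=\lambda\langle\phi,G\rangle\qquad\text{for }G\in\mathcal H.$$

The $\phi_i$ are orthogonal in $L^2(I)$, and their initial segments are Chebyshev systems (Pinkus 1996; Huang and Marriott 2016, Theorem 1). Hence $\phi$ has exactly $n$ zeros in $I$, all of them sign changes. Call this set $Z$, put $p=p_Z$, and choose the sign of $\phi$ so that $\phi/p\ge0$ on $I$.

Let $\omega(z)$ be the supremum of $|(G/p)(z)|$ over real $G\in\mathcal H_Z$ with $\|G\|\le1$. It is finite, and it is positive because $p\in\mathcal H$.

If such a $G$ is orthogonal to $\phi$, then $\int_I\phi G=0$. So $G/p$ has a zero $s\in I$, and $G=(\theta-s)D_sG$ with $D_sG\in\mathcal H_Z$. Splitting a general $G$ along $\phi$ and using (12), we get

$$\omega(z)\le|(\phi/p)(z)|+\epsilon_n(|z|+1)\,\omega(z).$$

On each fixed disc $|z|\le R$, for large $n$, we may therefore write $\phi/p=e^\psi$, with $\psi$ analytic and real on the real axis. Moreover,

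$$|G/p|\le(1+o(1))\,\|G\|\,|e^\psi|\qquad\text{for real }G\in\mathcal H_Z. \tag{13}$$

By (11) and the max–min principle, $\lambda\ge C^{-n}/n!$. Thus $e^{\psi(t)}\ge C^{-n}/\sqrt{n!}$ at some $t\in I$. By (10) and the maximum principle, $|\phi/p|\le C^n/\sqrt{n!}$ on $|z|\le\sqrt n$. It follows that $\operatorname{Re}\psi-\psi(t)\le Cn$ on $|z|\le R$, with $C$ independent of $R$.

The Borel–Carathéodory inequality now gives $|\psi'|\le C'n/R$ on $|z|\le3$. As $R$ is arbitrary,

$$\psi'=o(n)\quad\text{on }|z|\le3. \tag{14}$$

**Step 3: the error at an endpoint.** For $z\in Z$, (12) gives

$$\int_I\frac{\theta\,\phi^2}{\theta-z}\,d\theta=\lambda\{1+z\langle\phi,D_z\phi\rangle\}=\lambda(1+o(1)).$$

Also $\phi'=\sum_{z\in Z}\phi/(\theta-z)+\psi'\phi$. With (14), this yields

$$\phi(1)^2+\phi(-1)^2=\int_I(\theta\phi^2)'\,d\theta=(2+o(1))\,n\lambda .$$

Taking $Q$ to be a point mass at an endpoint shows that

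$$E_r^{\rm HM}\ge(1+o(1))\,n\lambda. \tag{15}$$

**Step 4: a comparison polynomial.** We use the Bernstein–Szegő construction (Szegő 1975). Put $z=(\xi+\xi^{-1})/2$ and expand

$$\psi(z)=\psi_0+\chi(\xi)+\chi(1/\xi),\qquad\chi(0)=0.$$

By (14), $\chi$ is analytic and $o(n)$ on $|\xi|\le4$. Let $P$ be the Taylor polynomial of degree $n$ of $e^{-2\chi}$. Cauchy's estimates give $P=(1+o(1))e^{-2\chi}$ on $|\xi|\le2$. Define the real monic polynomial of degree $n$

$$q(z)=2^{-n}\{\xi^nP(1/\xi)+\xi^{-n}P(\xi)\},$$

and put $\alpha=2^{-n}e^{\psi_0}$.

Since $P$ has no zero in the closed unit disc, the argument of $e^{-i n\vartheta}P(e^{i\vartheta})$ changes by $-n\pi$ on $[0,\pi]$. So $q$ has $n$ distinct zeros in $I$; call this set $Y$. Furthermore,

$$|q|e^\psi\le(2+o(1))\alpha\ \text{ on }I,\qquad (2\xi)^nq(z)=(1+o(1))e^{-2\chi(\xi)}\ \text{ on }|\xi|=\tfrac12. \tag{16}$$

The function

$$\Lambda(\xi)=(2\xi)^n\,p(z)\,e^{2\chi(\xi)}\sqrt{1-\xi^2}$$

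is bounded and analytic in the unit disc. It has real coefficients, and $\Lambda(0)=1$. Its Hardy space norm satisfies

$$\|\Lambda\|_2^2=\frac{2\lambda}{\pi\alpha^2}.$$

For $0<\vartheta<\pi$, the value $\Lambda(e^{i\vartheta})$ is a real multiple of $e^{i\tau(\vartheta)}$, where

$$\tau(\vartheta)=n\vartheta+2\operatorname{Im}\chi(e^{i\vartheta})+\vartheta/2-\pi/4 .$$

Since $\tau'=n+o(n)$, the mean of $\cos^2\tau$ over $(0,\pi)$ tends to $1/2$. By the Cauchy–Schwarz inequality,

$$1=\frac1\pi\int_0^\pi\operatorname{Re}\Lambda(e^{i\vartheta})\,d\vartheta\le\|\Lambda\|_2\,\big(\tfrac12+o(1)\big)^{1/2}.$$

Therefore

$$\alpha\le(1+o(1))\sqrt{\lambda/\pi}. \tag{17}$$

Let $\Gamma$ be the positively oriented ellipse corresponding to $|\xi|=1/2$. By (16) and (17), on $\Gamma$ we have $|p/q-1|\le 1+C\|\Lambda\|_2\le C'\sqrt\lambda/\alpha$. For real $G\in\mathcal H_Y$, the residue theorem gives

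$$\tilde G:=\frac{Gp}{q}=G+\frac1{2\pi i}\oint_\Gamma\Big(\frac pq-1\Big)(\zeta)\,D_\zeta G\,d\zeta .$$

So $\tilde G\in\mathcal H_Z$, and (12) gives $\|\tilde G\|\le(1+C\epsilon_n\sqrt\lambda/\alpha)\|G\|$. Now $G=q\tilde G/p$. Combining (13), (16) and (17), we obtain

$$\max_I|G|\le A_n\|G\|\quad\text{for real }G\in\mathcal H_Y,\qquad A_n=\big(2/\sqrt\pi+o(1)\big)\sqrt\lambda. \tag{18}$$

**Step 5: conclusion.** For large $n$, Theorem 1 applies. Take $T$, $F$ and $H$ from its proof.

Choose $G=\sum_j\nu_jk_{t_j}\in\mathcal H_Y$ with $\sum_j|\nu_j|=1$. The coefficients solve $n$ equations in $n+1$ unknowns, and they alternate in sign because $K$ is strictly totally positive. By (18),

$$\|G\|^2=\sum_j\nu_jG(t_j)\le A_n\|G\|.$$

Since $H(t_j)=\sigma_j$, property (A) then gives

$$1=|\langle G,H\rangle|\le A_n\|H\|\le A_n\|F\|/\sqrt{1-\kappa_r^2}.$$

As $\kappa_r\to0$, we conclude that $E_r=\|F\|^{-2}\le(4/\pi+o(1))\lambda$. Together with (15), this proves the theorem. □

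## References

Bobkov, S. G., Houdré, C. (1997). Isoperimetric constants for product probability measures. *The Annals of Probability*, *25*, 184–205.

DeVore, R. A., Howard, R., Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, *63*, 469–478.

Fisher, S. D., Micchelli, C. A. (1980). The $n$-width of sets of analytic functions. *Duke Mathematical Journal*, *47*, 789–801.

Fisher, S. D., Stessin, M. I. (1991). The $n$-width of the unit ball of $H^q$. *Journal of Approximation Theory*, *67*, 347–356.

Gantmacher, F. R., Krein, M. G. (2002). *Oscillation matrices and kernels and small vibrations of mechanical systems* (revised ed.). Providence: AMS Chelsea.

Huang, Z., Marriott, P. (2016). Parameterizing mixture models with generalized moments. *Annals of the Institute of Statistical Mathematics*, *68*, 269–297.

Ismagilov, R. S. (1968). On $n$-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications*, *2*, 125–132.

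Karlin, S., Studden, W. J. (1966). *Tchebycheff systems: With applications in analysis and statistics*. New York: Wiley.

Ma, Y., Wu, Y., Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Micchelli, C. A., Pinkus, A. (1978). Some problems in the approximation of functions of two variables and $n$-widths of integral operators. *Journal of Approximation Theory*, *24*, 51–77.

Parfenov, O. G. (1997). The Gelfand and Bernstein $n$-widths of some classes of analytic functions. *Journal of Mathematical Sciences*, *85*, 1827–1838.

Pinkus, A. (1996). Spectral properties of totally positive kernels and matrices. In *Total positivity and its applications* (pp. 477–511). Dordrecht: Kluwer.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence: American Mathematical Society.

Takhanov, R. (2026). On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139.

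Wang, Z., Liu, M., Lei, J., Bach, F., Guo, Z. (2025). StablePCA: Distributionally robust learning of shared representations from multi-source data. arXiv:2505.00940.
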